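# Spare Kinks: False Alarms of the Sparse HP Filter under Gaussian Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sparse HP filter fits a piecewise linear trend with at most $\kappa$ kinks, and its slope has been proposed as a warning signal for outbreaks. We ask how often this signal is false in real time. We assume i.i.d. Gaussian errors, a fixed $\kappa$, a bounded penalty parameter, and fewer than $\kappa$ true kinks, which are well separated and detectable. We show that the false alarm probability at date $T$ is $T^{-\alpha}$ up to powers of $\log T$, where $\alpha$ is the marginal value of one kink in an explicit knapsack problem. If the true kinks have fixed size, then $\alpha=1$ when the number of spare kinks is a multiple of three, and $\alpha=0$ otherwise. When $\alpha>0$, the signal asymptotically attains the Neyman–Pearson power bound against a recent outbreak that lifts the growth rate above the alarm threshold. Its detection delay is then concentrated on two consecutive days, which we identify. Requiring three consecutive values of $\kappa$ to agree guarantees an exponent of at least $1/3$.

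## 1 Introduction

Piecewise linear trends are a common way to summarize disease data. Kim et al. (2000) developed joinpoint regression for cancer rates, and Fearnhead et al. (2019) gave an exact algorithm for fitting changes in slope. For COVID-19, Lee, Liao, Seo and Shin (2021) introduced the sparse HP filter, which minimizes the criterion of Hodrick and Prescott (1997) over trends with at most $\kappa$ kinks. They applied it to the log contact rate and recommended the implied growth rate for surveillance.

The goal of this paper is to find out how often that recommendation produces a false alarm. In real time, the relevant quantity is the fitted slope on the last day of the sample. Risk consistency, which Lee et al. (2021) studied, does not control this slope. The filter also has no significance level. It opens a new segment at the end of the sample when a kink is more useful there than anywhere in the past. Its false alarm rate therefore depends on what it does with its *spare kinks*, those in excess of the true number.

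We determine this rate for i.i.d. Gaussian errors, a fixed $\kappa$, a bounded penalty parameter, and well-separated, detectable true kinks. With $m\ge1$ spare kinks, the false alarm probability is $T^{-\alpha(m)}$ up to logarithmic factors. If the true kinks have fixed size, the exponents for $m=1,2,3,\ldots$ are
$$0,\ 0,\ 1,\ 0,\ 0,\ 1,\ \ldots$$
Thus one additional kink can make false alarms rarer by a factor of almost $T$, and the next one undoes the improvement. If there are at least two true kinks, all of order $1/T$ as in the asymptotic theory of Lee et al. (2021), the exponents are
$$0,\ \tfrac23,\ \tfrac13,\ \tfrac13,\ \tfrac13,\ \ldots$$
Whenever the exponent is positive, the filter detects a recent outbreak that crosses the alarm threshold asymptotically as well as any test of the same level. This comparison includes tests that know the past trend, the error variance and the onset date.

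The informal explanation is as follows. Three spare kinks can form a narrow triangle at the largest noise peak in the sample, which lowers the criterion by about $2\sigma^2\log T$. Two spare kinks can also form a triangle by borrowing a true kink, but only near that kink, so they gain less. A single kink gains nothing of order $\log T$. An alarm takes one kink away from these uses, and the gain forgone acts as a critical value.

The closest earlier work is Shen, Han and Han (2022), which extends results of Gao, Han and Zhang (2020) to splines. They showed that the minimax squared error for linear splines has order $\log\log T$ with one or two kinks and order $\log T$ with three or more. They traced this transition to the fact that three kinks can form a spike, and we use that observation. Their bounds concern global risk and hold up to constants. Our problem depends on the difference between the gains of two consecutive budgets, so it requires exact constants, sharp tail exponents, and the interaction between spare and true kinks. The borrowing window has length $T^{2/3}$ for a kink of order $1/T$. This reflects the cube-root rate for a kink fitted without a continuity constraint (Hidalgo, Lee and Seo, 2019).

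A second strand of literature designs monitoring procedures with a critical value chosen by the user. See Lai (1998), Cao, Xie and Gebraeel (2018), and Hüselitz, Li and Munk (2025), among others. The leading term of our delay agrees with the information bound of Liang, Tartakovsky and Veeravalli (2023). Our contribution is to show that a filter with a fixed kink budget generates its own critical value, and to compute it. We know of no earlier result of this kind.

Section 2 describes the model, Section 3 states the results, Section 4 proves them, and Section 5 concludes. The results are asymptotic, and we make no claim about their numerical accuracy in short samples.

## 2 A Model of Real-Time Surveillance

We observe
$$y_t=f_t+u_t,\qquad t=1,\ldots,T,$$
where $f_t$ is the log contact rate and may depend on $T$. For $\varphi\in\mathbb R^T$, write
$$(D\varphi)_t=\varphi_{t-1}-2\varphi_t+\varphi_{t+1}\quad(1<t<T),\qquad s(\varphi)=\varphi_T-\varphi_{T-1}.$$
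A *kink* of $\varphi$ is a date $t$ with $(D\varphi)_t\neq0$. The sparse HP filter $\widehat f$ is any measurable minimizer of
$$\|y-\varphi\|^2+\lambda\|D\varphi\|^2\quad\text{over all $\varphi$ with at most $\kappa$ kinks,}\tag{2.1}$$
where $\|\cdot\|$ is the Euclidean norm. The case $\lambda=0$ is joinpoint least squares. We study (2.1) itself, without the auxiliary bounds that Lee et al. (2021) add in their mixed integer implementation.

**Assumption 1 (Errors).** The $u_t$ are i.i.d. $N(0,\sigma^2)$, with $\sigma>0$ fixed.

**Assumption 2 (Trend).** The trend $f$ has a fixed number $\kappa_0\ge0$ of kinks $\tau_1<\cdots<\tau_{\kappa_0}$, with sizes $\theta_j=(Df)_{\tau_j}$. There are constants $\eta\in(0,1)$, $a_j\in[0,3/2)$ and $s_0$ such that:

1. consecutive points among $1,\tau_1,\ldots,\tau_{\kappa_0},T$ are at least $\eta T$ apart;
2. $\eta T^{-a_j}\le|\theta_j|\le\eta^{-1}T^{-a_j}$;
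3. $s(f)\to s_0$.

The value $a_j=0$ describes a fixed change in the daily growth rate. The value $a_j=1$ is the scale of a trend written as a function of $t/T$. The restriction $a_j<3/2$ makes the kink detectable.

The estimated contact growth rate on the last day is $\widehat\xi(T)=100\{\exp(s(\widehat f))-1\}$. We say that there is an *alarm* at date $T$ if $\widehat\xi(T)$ exceeds a fixed threshold $\bar\xi$.

**Assumption 3 (Monitoring Rule).** The budget $\kappa$ is fixed. The penalty $\lambda$ lies in a fixed interval $[0,\bar\lambda]$ and may depend on the data. The margin $\Delta:=\log(1+\bar\xi/100)-s_0$ is positive.

For example, $\lambda$ may be cross-validated over a fixed grid. An alarm is the event $s(\widehat f)>s_0+\Delta$. For large $T$ it is false, because the true growth rate is below the threshold. We denote its probability by $p_T$.

## 3 False Alarms and Detection Delay

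### 3.1 The False Alarm Exponent

Let $m=\kappa-\kappa_0$ and $w_j=2a_j/3\in[0,1)$. For an integer $r\ge0$, define
$$E(r)=\max\Big\{q+\sum_{j\in P}w_j:\ q\in\{0,1,\ldots\},\ P\subseteq\{1,\ldots,\kappa_0\},\ 3q+2|P|\le r\Big\}.\tag{3.1}$$
Here $q$ counts freely placed triangles, and $P$ lists the true kinks that are borrowed. For $m\ge1$, set
$$\alpha=\alpha(m)=E(m)-E(m-1).$$
The function $E$ is nondecreasing and satisfies $E(r+3)\ge E(r)+1$. Removing one item from a solution of (3.1) loses at most $1$, so $0\le\alpha\le1$.

**Proposition 3.1.** *Let Assumptions 1–3 hold and $m\ge1$. There is a constant $C$ such that, for all large $T$,*
$$T^{-\alpha}(\log T)^{-C}\le p_T\le T^{-\alpha}(\log T)^{C}.$$

The exponent does not depend on $\sigma$, $\lambda$ or the alarm threshold. Table 1 evaluates it in three cases.

**Table 1: The False Alarm Exponent $\alpha(m)$**

| Number of spare kinks $m$ | 1 | 2 | 3 | 4 | 5 | 6 |
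|---|---|---|---|---|---|---|
| $\kappa_0=0$, or all $a_j=0$ | 0 | 0 | 1 | 0 | 0 | 1 |
| $\kappa_0=1$ and $a_1=1$ | 0 | 2/3 | 1/3 | 0 | 2/3 | 1/3 |
| $\kappa_0\ge2$ and all $a_j=1$ | 0 | 2/3 | 1/3 | 1/3 | 1/3 | 1/3 |

Note: The first two rows have period three. The last row equals $1/3$ for every $m\ge3$.

### 3.2 Detection of an Outbreak

An outbreak that began $d$ days ago adds a ramp to the trend:
$$y=f+\delta\rho_d+u,\qquad(\rho_d)_t=(t-T+d)_+,\qquad V_d:=\|\rho_d\|^2=\frac{d(d+1)(2d+1)}6.\tag{3.2}$$
We fix $\delta>\Delta$, so that the new growth rate exceeds the threshold. Let $\pi_T(d)$ be the alarm probability under (3.2). By the Neyman–Pearson lemma, no test of level $p_T$ has power greater than
$$\pi_T^*(d)=\Phi\big(\delta\sqrt{V_d}/\sigma-\Phi^{-1}(1-p_T)\big),\tag{3.3}$$
even if $f$, $\sigma$, $\delta$ and $d$ are known. Here $\Phi$ is the standard normal distribution function.

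To define the delay, extend $f$ linearly beyond date $T$ and let $y_t=f_t+\delta(t-T)_++u_t$. Recompute the filter each day. Let $\widehat d$ be the first $d\ge1$ with an alarm at date $T+d$.

**Proposition 3.2.** *Let Assumptions 1–3 hold, $m\ge1$ and $\delta>\Delta$.*

*(i) If $\alpha>0$, then uniformly over $1\le d\le\log T$,*
$$\pi_T(d)=\Phi\big(\delta\sqrt{V_d}/\sigma-\sqrt{2\alpha\log T}\big)+o(1)=\pi_T^*(d)+o(1).$$

*(ii) If $\alpha>0$ and $d^*=(6\alpha\sigma^2\delta^{-2}\log T)^{1/3}$, then*
$$\mathbb P\big(\widehat d\in\{\lfloor d^*\rfloor,\lceil d^*\rceil\}\big)\to1.$$

*(iii) If $\alpha=0$, then for some $C$, $\pi_T(d)\to1$ uniformly over $C(\log\log T)^{1/3}\le d\le\log T$.*

### 3.3 Selection of the Kink Budget

The true number of kinks might seem to be the ideal budget. For surveillance it is very slow, because the filter must abandon a true kink before it can report a new one.

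**Proposition 3.3.** *Let Assumptions 1–3 hold with $\kappa=\kappa_0\ge1$, let $\delta>\Delta$, and put $a=\max_ja_j$. There is $c>0$ such that $p_T\le\exp(-cT^{3-2a})$ for large $T$, and $\pi_T(d)\to0$ uniformly over $1\le d\le cT^{1-2a/3}$.*

Spare kinks are therefore needed. A user who does not know $\kappa_0$ cannot choose a column of Table 1, but the following rule needs only an upper bound on $\kappa_0$.

**Proposition 3.4.** *Let Assumptions 1–3 hold and $m\ge1$. Raise an alarm only when the filters with budgets $\kappa$, $\kappa+1$ and $\kappa+2$ all do so. Then Proposition 3.1 and Proposition 3.2(i)–(ii) hold for this rule with $\alpha$ replaced by*
$$\alpha^*=\max\{\alpha(m),\alpha(m+1),\alpha(m+2)\}\ge1/3.$$
*If $\kappa_0=0$ or all $a_j=0$, then $\alpha^*=1$.*

## 4 Theory

Dividing the data by $\sigma$, we may take $\sigma=1$. Write $L=\log T$ and $\ell=\log\log T$, and let $T$ be large. The positive constants $c$ and $C$ may change between occurrences and depend only on the fixed quantities of the problem. Intervals consist of integers, $\|v\|_I$ is the norm of $v$ on $I$, and $\bar v=v/\|v\|$. The lemmas hold simultaneously for all $\lambda\in[0,\bar\lambda]$, which is why $\lambda$ may depend on the data.

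### 4.1 A Tail Bound for Linear Splines

For a set $B\subseteq[1,n]$ containing $1$ and $n$, let $\mathcal S_B$ be the space of vectors in $\mathbb R^n$ whose kinks lie in $B$. Let $\Pi_B$ be the projection onto $\mathcal S_B$.

This space has a basis of *hats*, each equal to $1$ at one point of $B$ and $0$ at the others. A hat is determined by its *knots* $t_1\le t_2\le t_3$, which are its peak and the two neighboring points of $B$. At the boundaries we set $t_1=t_2=1$ or $t_2=t_3=n$. The *width* of a hat is $t_3-t_1$. There are at most $n^3$ hats in all.

**Lemma 4.1.** *Let $v\in\mathbb R^n$ and let $1\le R<n$ be an integer.*

*(i) If $v$ is linear on an interval $I$ with $|I|\ge2$ and end values $x,x'$, then $\|v\|_I^2\ge|I|(x^2+x'^2)/6$. In particular, $\max_Iv_t^2\le6\|v\|_I^2/|I|$.*

*(ii) If $[\tau-R,\tau+R]\subseteq[1,n]$ and $\tau$ is the only kink of $v$ in $(\tau-R,\tau+R)$, then $(Dv)_\tau^2R^3\le96\|v\|^2$.*

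*(iii) If $v$ has no kink in $(n-R,n)$, then $(v_n-v_{n-1})^2R^3\le24\|v\|^2$.*

*(iv) If $v=\sum_i\beta_i\bar h_i$ in the normalized hat basis of $\mathcal S_B$, then $\sum_i\beta_i^2\le12\|v\|^2$.*

*Proof of Lemma 4.1.* In (i), the values of $v$ on $I$ have mean $(x+x')/2$ and variance at least $(x-x')^2/12$, which gives the bound. Parts (ii) and (iii) follow from (i) and the identities
$$R(Dv)_\tau=v_{\tau-R}-2v_\tau+v_{\tau+R},\qquad R(v_n-v_{n-1})=v_n-v_{n-R}.$$
For (iv), sum (i) over the closed segments between consecutive points of $B$. Each date is counted at most twice. Also, $\|h_i\|^2$ is at most the total number of points in the segments adjacent to the peak $b_i$ of $h_i$. Hence $2\|v\|^2\ge\frac16\sum_iv_{b_i}^2\|h_i\|^2=\frac16\sum_i\beta_i^2$. ∎

Call a random vector $e\in\mathbb R^n$ *admissible* if it is centered Gaussian with covariance at most the identity. Fix $k$. Lemma 4.1(iv) and a union bound over hats show that, with probability at least $1-2n^{-2}$,
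$$|\langle e,v\rangle|\le C\|v\|\max_h|\langle e,\bar h\rangle|\le C\sqrt{\log n}\,\|v\|\quad\text{for all $v$ with at most $k$ kinks.}\tag{4.1}$$
The first inequality is deterministic.

The next lemma sharpens (4.1). It rounds each hat to a dyadic grid, as is usual for scan statistics (see Arias-Castro, Donoho and Huo, 2005). The hats are then counted from narrowest to widest, and this produces the constraint in (3.1).

**Lemma 4.2.** *Let $e\in\mathbb R^n$ be admissible. Let $A\subseteq[1,n]$ contain $1$ and $n$, and let $J_1,\ldots,J_p\subseteq[1,n]$ be intervals with a point of $A$ strictly between any two of them. All these sets are nonrandom. Let $\mathcal B$ be the family of sets*
$$B=A\cup\{z_1,\ldots,z_p\}\cup S,\qquad z_j\in J_j,\quad S\subseteq[1,n],\quad|S|\le r,$$
*where $|A|+p+r\le k$. Put*
$$N=\max\Big\{n^q\prod_{j\in P}|J_j|:\ q\in\{0,1,\ldots\},\ P\subseteq\{1,\ldots,p\},\ 3q+2|P|\le r\Big\}.$$
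*There is $C$, depending only on $k$, such that for $n\ge C$ and $0\le x\le2\log n$,*
$$\mathbb P\Big(\max_{B\in\mathcal B}\|\Pi_Be\|^2>2\log N+2x+C\log\log n\Big)\le\exp(-x).$$

*Proof of Lemma 4.2.* *Step 1: rounding.* Let $\varepsilon=(\log n)^{-2}$. The *scale* of a hat is the power of two $\mu$ with $\mu\le t_3-t_1<2\mu$. Its *cell* is specified by $\mu$ and the three integers $\lfloor t_i/(\varepsilon\mu)\rfloor$. Choose one representative in each nonempty cell, and write $h^\circ$ for the representative of the cell of $h$.

For $0<\gamma\le1$, the set $\{t:h_t\ge\gamma\}$ consists of the integers between $t_1+\gamma(t_2-t_1)$ and $t_3-\gamma(t_3-t_2)$. If $h\ne h^\circ$, then $\varepsilon\mu\ge1$, and the level sets of the two hats differ in at most $2(\varepsilon\mu+1)\le4\varepsilon\mu$ points. Integrating over $\gamma$ gives
$$\|h-h^\circ\|^2\le\sum_t|h_t-h_t^\circ|\le4\varepsilon\mu.$$
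Lemma 4.1(i), applied to the longer side of $h$, gives $\|h\|^2\ge\mu/12$. Therefore
$$\|\bar h-\bar h^\circ\|\le C\sqrt\varepsilon.\tag{4.2}$$

*Step 2: counting.* List the hats of $B$ in order of nondecreasing width. Call a hat a *leader* if none of its knots lies in $A$ or is a knot of an earlier hat. Leaders have pairwise disjoint triples of knots. Each triple consists of three consecutive points of $B$, none in $A$, so it contains at most one $z_j$. Its other knots lie in $S$. Let $q$ be the number of leaders that contain no $z_j$, and let $P$ index the $z_j$ that belong to leaders. Then
$$3q+2|P|\le r.$$

We now reveal the cells one at a time. There are $O(\log n)$ scales. The hats of scale $\mu$ that have a knot in a given interval of length at most $\mu$ occupy at most $C\varepsilon^{-3}$ cells. A hat of scale $\mu$ that is not a leader has a knot in one of boundedly many known intervals of this length, because that knot lies in $A$ or is located by an earlier cell of scale at most $\mu$. Hence the number of choices for the next cell is at most

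- $C\varepsilon^{-3}\log n$ for a hat that is not a leader;
- $C|J_j|\varepsilon^{-3}\log n$ for a leader containing $z_j$;
- $Cn\varepsilon^{-3}\log n$ for any other leader.

There are at most $k$ hats and boundedly many ways to assign these roles. Thus $\mathcal B$ generates at most $N(\log n)^C$ lists of cells.

*Step 3: union bound.* Let $\Pi_B^\circ$ be the projection onto the span of the representatives of the hats of $B$. Each $\|\Pi_B^\circ e\|^2$ is stochastically dominated by $\chi_k^2$, and
$$\mathbb P(\chi_k^2>X)\le C(1+X)^{k/2}\exp(-X/2).$$
Take $X=2\log N+2x+C_1\log\log n$, which is $O(\log n)$. If $C_1$ is large enough, Step 2 gives $\max_B\|\Pi_B^\circ e\|^2\le X$ except with probability $\exp(-x)/2$.

By (4.2), we also have $|\langle e,\bar h-\bar h^\circ\rangle|\le C\sqrt{\varepsilon\log n}$ for all hats, except with probability $2n^{-3}\le\exp(-x)/2$. On these two events, take a unit vector $v=\sum_i\beta_i\bar h_i\in\mathcal S_B$. By Lemma 4.1(iv), $\sum_i|\beta_i|\le C$, so $\sum_i\beta_i\bar h_i^\circ$ has norm at most $1+C\sqrt\varepsilon$. It follows that
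$$\langle e,v\rangle\le(1+C\sqrt\varepsilon)\sqrt X+C\sqrt{\varepsilon\log n}\le\sqrt X+C/\sqrt{\log n}.$$
Hence $\|\Pi_Be\|^2\le X+C$. ∎

### 4.2 The Value of Spare Kinks

Define the *gain*
$$G_e(\varphi)=2\langle e,\varphi-f\rangle-\|\varphi-f\|^2-\lambda\|D\varphi\|^2.$$
When $y=f+u$, the filter maximizes $G_u$.

**Lemma 4.3.** *Fix an integer $r\ge0$.*

*(i) Let $e\in\mathbb R^T$ be admissible, let $z\in[T-\eta T/2,T]$ be nonrandom, and let $0\le x\le2L$. With probability at least $1-\exp(-x)$,*
$$G_e(\varphi)\le2E(r)L+2x+C\ell$$
*for every $\varphi$ that satisfies $\|\varphi-f\|\le L$ and has at most $\kappa_0+r$ kinks other than $z$.*

*(ii) With probability $1-O(T^{-2})$, there is a $\varphi$ with at most $\kappa_0+r$ kinks such that $\varphi=f$ on $[T-\eta T/2,T]$ and*
$$G_u(\varphi)\ge2E(r)L-C\ell.$$

*Proof of Lemma 4.3.* (i) Let $R_j=\lceil T^{w_j}L\rceil=o(T)$ and $J_j=[\tau_j-R_j,\tau_j+R_j]$. Since $3w_j=2a_j$, we have $\theta_j^2R_j^3\ge\eta^2L^3>96L^2$. By Lemma 4.1(ii), $\varphi$ has a kink in every $J_j$.

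Let $A$ consist of $1$, $T$, $z$, the $\tau_j$, and the rounded midpoints between consecutive $\tau_j$. Then $\varphi-f\in\mathcal S_B$ for some $B$ in the family of Lemma 4.2, and so $G_e(\varphi)\le\|\Pi_Be\|^2$. The claim follows because $\log N\le E(r)L+C\ell$.

(ii) Let $(q,P)$ attain (3.1), with $w_j>0$ for all $j\in P$. Choose $q$ disjoint intervals of length at least $cT$ in $[2,\eta T/2]$, and give each the weight $w=1$. For each $j\in P$, add the interval $(\tau_j,\tau_j+T^{w_j}/L]$ with weight $w=w_j$.

An interval of weight $w$ contains at least $cT^w/L^2$ disjoint symmetric hats of width $2\lceil L\rceil$. The corresponding variables $\langle u,\bar h\rangle$ are independent standard normal. Each exceeds $x_w=(2wL-8\ell)^{1/2}$ with probability at least $cT^{-w}L^{7/2}$. Except with probability $C\exp(-cL^{3/2})$, every interval therefore contains a hat with $\langle u,\bar h\rangle\ge x_w$. Select one in each interval, and let $\psi_1$ be the sum of the vectors $x_w\bar h$. Then
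$$2\langle u,\psi_1\rangle-\|\psi_1\|^2\ge2E(r)L-C\ell,\qquad\|\psi_1\|\le C\sqrt L,\qquad\|D\psi_1\|\le C/L.$$

Next we remove the true kinks indexed by $P$. Let $t_1<t_2<t_3$ be the knots of the hat selected near $\tau_j$. Multiply the hat with knots $(\tau_j,t_1,t_2)$ by $-\theta_j(t_1-\tau_j)$. This vector has a kink of size $-\theta_j$ at $\tau_j$, and its squared norm is at most $\theta_j^2(T^{w_j}/L)^3\le CL^{-3}$. Let $\psi_2$ be the sum of these vectors.

The trend $\varphi=f+\psi_1+\psi_2$ has at most
$$\kappa_0-|P|+3(q+|P|)\le\kappa_0+r$$
kinks, and $\|D\varphi\|\le C$. By (4.1) and the Cauchy–Schwarz inequality, the terms of $2\langle u,\varphi-f\rangle-\|\varphi-f\|^2$ that involve $\psi_2$ are $O(1/L)$. ∎

An additional kink may be worth nothing on the scale $L$. The next lemma shows that it is still worth a multiple of $\ell$. From now on, $n_i=\lceil L\rceil^{4i}$.

**Lemma 4.4.** *With probability tending to one, the following holds for every $F$ with at most $\kappa$ kinks and $\|F-f\|\le L$. There is an $F'$ with at most one more kink, equal to $F$ after date $\sqrt T$, such that $G_u(F')\ge G_u(F)+\ell/2$.*

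*Proof of Lemma 4.4.* Consider the indices $i\ge1$ with $n_{i+1}\le\sqrt T$. Their number is of order $L/\ell$. Let $\omega_i$ be the unit vector proportional to $(n_i-t)_+$. Write $\omega_i=\omega_i'+\omega_i''$, where $\omega_i'$ is its restriction to $[1,n_{i-1}]$. Then $\|\omega_i'\|\le CL^{-2}$ and $\|D\omega_i\|\le CL^{-6}$.

The variables $\langle u,\omega_i''\rangle$ are independent centered normal with variance $1-O(L^{-4})$. Each exceeds $\sqrt\ell$ with probability at least $c(L\ell)^{-1/2}$, so the expected number of exceedances diverges. With probability tending to one, there are at least $2\kappa+1$ of them. Since $\mathbb E\sum_i\langle u,\omega_i'\rangle^2\le CL^{-3}$, we may also assume that $\max_i|\langle u,\omega_i'\rangle|\le1/2$.

A date lies in at most two of the intervals $(n_{i-1},n_{i+1})$. Hence, for some exceedance index $i$, the vector $v=F-f$ is linear on $[n_{i-1},n_{i+1}]$. By Lemma 4.1(i),
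$$|\langle v,\omega_i\rangle|\le\|v\|\,\|\omega_i'\|+C\|v\|\sqrt{n_i/n_{i+1}}\le C/L.$$
Take $F'=F+\sqrt\ell\,\omega_i$. Since $F$ has no kink at $n_i$,
$$G_u(F')-G_u(F)=2\sqrt\ell\,\langle u-v,\omega_i\rangle-\ell-\lambda\ell\|D\omega_i\|^2\ge\ell-2\sqrt\ell-o(1).\qquad∎$$

### 4.3 The Filter at the End of the Sample

We now show that the filter recovers the slope of a final ramp once the ramp is worth more than a spare kink. Decompose the noise as
$$u=Z\bar\rho_d+e,\qquad Z=\langle u,\bar\rho_d\rangle.\tag{4.3}$$
Then $Z\sim N(0,1)$ is independent of $e$. The vector $e$ is admissible, is orthogonal to $\rho_d$, and equals $u$ up to date $T-d$.

**Lemma 4.5.** *Let $m\ge1$ and fix $0<\delta_0<\delta_1$. There is a constant $C_0$ such that the filter applied to $y=f+\delta\rho_d+e$ satisfies*
$$s(\widehat f)-s(f)-\delta\to_p0,$$
*uniformly over nonrandom $d\le L$ and $\delta\in[\delta_0,\delta_1]$ with $\delta^2V_d\ge2\alpha L+C_0\ell$.*

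*Proof of Lemma 4.5.* Each event used below has probability tending to one, uniformly in $(d,\delta)$. The constants $C$ do not depend on $C_0$. Put $g=\delta\rho_d$. The filter maximizes
$$\Gamma(\varphi)=2\langle e,\varphi-f-g\rangle-\|\varphi-f-g\|^2-\lambda\|D\varphi\|^2.$$
If $\varphi$ has at most $\kappa-1$ kinks, none at $T-d$, then $\varphi+g$ is feasible and
$$\Gamma(\widehat f)\ge\Gamma(\varphi+g)=G_e(\varphi)-\lambda\delta^2.\tag{4.4}$$
Taking $\varphi=f$ gives $\Gamma(\widehat f)\ge-C$. Together with (4.1), this yields $\|\widehat f-f-g\|^2\le CL$.

*Step 1: separating the last kinks.* One of the $\kappa+1$ intervals $(T-n_{i+1},T-n_i]$, $1\le i\le\kappa+1$, contains no kink of $\widehat f$. For such an $i$, set $I=[T-n_i,T]$ and
$$H_t=\sum_{T-n_i<z<T}(D\widehat f)_z(t-z)_+,\qquad F=\widehat f-H,\qquad\chi=H-g.$$
Let $\nu$ be the number of kinks of $H$. Then $F$ has at most $\kappa-\nu$ kinks, and $\chi$ is supported in $I$.

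The vector $F-f$ is linear on $[T-n_{i+1},T]$ and equals $\widehat f-f-g$ up to date $T-n_i$. Apply Lemma 4.1(i) on $[T-n_{i+1},T-n_i]$ and extrapolate linearly. This gives $|F_t-f_t|\le C\sqrt{L/n_{i+1}}$ on $I$, and hence
$$\|F-f\|_I^2\le CL^{-3},\qquad\|F-f\|^2\le CL,\qquad\|\chi\|^2\le CL.\tag{4.5}$$
As in the proof of Lemma 4.3(i), $F$ has a kink in every $J_j$, so $\nu\le m$. By (4.5), $\langle F-f,\chi\rangle=O(1/L)$. Since $DF$ and $DH$ have disjoint supports,
$$\Gamma(\widehat f)\le G_e(F)+Q+o(1),\qquad Q:=2\langle e,\chi\rangle-\|\chi\|^2.\tag{4.6}$$

*Step 2: $1\le\nu\le3$.* The trend supplied by Lemma 4.3(ii) has $G_e=G_u$. Using it in (4.4), with $r=m-1$, gives $\Gamma(\widehat f)\ge2E(m-1)L-C\ell$. Lemma 4.3(i), applied for every $r\le m$ with $z=T$ and $x=\ell$, gives $G_e(F)\le2E(m-\nu)L+C\ell$. Therefore
$$Q\ge2\{E(m-1)-E(m-\nu)\}L-C\ell.\tag{4.7}$$
If $\nu=0$, then $Q=-\|g\|^2\le-2\alpha L-C_0\ell$. This contradicts (4.7) when $C_0$ is large.

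Next apply (4.1) on the nonrandom window $I^*=[T-n_{\kappa+2},T]$, for which $\log|I^*|\le C\ell$. We obtain
$$Q\le C\sqrt\ell\,\|\chi\|-\|\chi\|^2\le C\ell.\tag{4.8}$$
If $\nu\ge4$, then (4.7) gives $Q\ge2L-C\ell$, which contradicts (4.8).

*Step 3: a sharper local bound.* Since $\nu\ge1$, we may take $\varphi=F$ in (4.4). With (4.6) this gives $Q\ge-C$, and then (4.8) gives $\|\chi\|^2\le C\ell$.

Let $R=\lceil C_2(\ell/\delta^2)^{1/3}\rceil$, with $C_2$ so large that $\delta^2R^3>96\|\chi\|^2$. Since $d^3\ge V_d\ge C_0\ell/\delta^2$, we have $R\le d/2$ when $C_0$ is large. By Lemma 4.1(ii), $H$ has a kink $z$ with $|z-(T-d)|<R$. It has at most two other kinks.

For each of the at most $2R$ possible values of $z$, apply Lemma 4.2 on $I^*$ with
$$A=\{T-n_{\kappa+2},\,T-d,\,z,\,T\},\qquad p=0,\qquad r=2,\qquad x=\log\ell.$$
Here $N=1$, and the total failure probability is at most $2R/\ell\to0$. Thus $\langle e,\chi\rangle\le C\sqrt{\log\ell}\,\|\chi\|$. Using $Q\ge-C$ again, we conclude that
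$$Q\le C\log\ell,\qquad\|\chi\|^2\le C\log\ell.\tag{4.9}$$

*Step 4: $\nu=1$.* Suppose that $\nu\ge2$. Then the trend $F'$ of Lemma 4.4 has at most $\kappa-1$ kinks, none at $T-d$. Because $e=u$ on $[1,\sqrt T]$, (4.4) gives
$$\Gamma(\widehat f)\ge G_e(F)+\ell/2-C.$$
This contradicts (4.6) and (4.9).

*Step 5: the final slope.* The only kink of $H$ is now $z$, so $\chi$ has no kink after $T-d/2$. Lemma 4.1(iii) and (4.9) give
$$s(\chi)^2\le C(\log\ell)/d^3\le C(\log\ell)/\ell\to0.$$
Also $s(F-f)\to0$ by (4.5). Since $\widehat f-f-g=(F-f)+\chi$, the lemma follows. ∎

### 4.4 Proofs of the Propositions

*Proof of Proposition 3.1.* The upper bound is trivial if $\alpha=0$, so let $\alpha>0$. We have $G_u(\widehat f)\ge G_u(f)\ge-C$. By (4.1) and Lemma 4.3(ii), except with probability $O(T^{-2})$,
$$\|\widehat f-f\|^2\le CL,\qquad G_u(\widehat f)\ge2E(m)L-C\ell.\tag{4.10}$$
An alarm implies $s(\widehat f-f)\ge\Delta/2$. Under (4.10), Lemma 4.1(iii) then forces a kink $z$ of $\widehat f$ in $(T-\lceil L\rceil,T)$. The filter has at most $\kappa_0+m-1$ other kinks.

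For each possible $z$, apply Lemma 4.3(i) with $r=m-1$ and $x=\alpha L-C_3\ell$. If $C_3$ is large, its conclusion is incompatible with (4.10). Hence
$$p_T\le O(T^{-2})+L\exp(-x)\le T^{-\alpha}L^C.$$

For the lower bound, let $\alpha\ge0$. Take $C_0$ from Lemma 4.5 for the interval $[3\Delta/2,3\Delta]$, and put $b_T=(2\alpha L+C_0\ell)^{1/2}$. Let $d$ be the least integer with $2\Delta\sqrt{V_d}\ge b_T$. Then $d\to\infty$ and $d=O(L^{1/3})$.

By (4.3), conditionally on $Z=\zeta$ the data are $f+(\zeta/\sqrt{V_d})\rho_d+e$. Uniformly over $b_T\le\zeta\le b_T+1$, the coefficient $\zeta/\sqrt{V_d}$ tends to $2\Delta$. By Lemma 4.5, the conditional alarm probability tends to one. Therefore
$$p_T\ge\tfrac12\,\mathbb P(b_T\le Z\le b_T+1)\ge c\,b_T^{-1}\exp(-b_T^2/2)\ge T^{-\alpha}L^{-C}.\qquad∎$$

*Proof of Proposition 3.2.* Take $C_0$ from Lemma 4.5 for the interval $[\delta/2,2\delta]$, and define $b_T$ as above. Under (3.2),
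$$y=f+(\delta+Z/\sqrt{V_d})\rho_d+e.$$
Fix $K$. If $|Z|\le K$ and $\delta\sqrt{V_d}+Z\ge b_T$, the coefficient of $\rho_d$ is $\delta+o(1)$ uniformly. By Lemma 4.5, the conditional alarm probability is then $1-o(1)$. Letting $T\to\infty$ and then $K\to\infty$, we obtain
$$\pi_T(d)\ge\Phi(\delta\sqrt{V_d}-b_T)-o(1)\quad\text{uniformly over }d\le L.\tag{4.11}$$
This proves (iii).

Now let $\alpha>0$. By Proposition 3.1, the square of $\Phi^{-1}(1-p_T)$ is $2\alpha L+O(\ell)$. Hence both $\Phi^{-1}(1-p_T)$ and $b_T$ equal $\sqrt{2\alpha L}+o(1)$. The upper bound (3.3) and the lower bound (4.11) then give (i).

For (ii), the extended trend satisfies Assumption 2 at every sample size $T+d$ with $d\le L$, with $\eta/2$ in place of $\eta$. The preceding bounds hold uniformly over these sample sizes, and $\log(T+d)=L+o(1)$. Note that
$$\frac{d^3}3+\frac{d^2}2\le V_d\le\frac{(d+1/2)^3}3,\qquad\frac{\delta^2(d^*)^3}3=2\alpha L.$$
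For $d\le d^*-1$, these relations give $\delta\sqrt{V_d}\le\sqrt{2\alpha L}-cL^{1/6}$. By (3.3) and a union bound,
$$\mathbb P(\widehat d\le d^*-1)\le L\,\Phi(-cL^{1/6}+o(1))\to0.$$
For $d=\lceil d^*\rceil$, they give $\delta\sqrt{V_d}\ge\sqrt{2\alpha L}+cL^{1/6}$. By (i), there is an alarm on that day with probability tending to one. ∎

*Proof of Proposition 3.3.* Let $\Lambda=T^{3-2a}$ and $R=\lfloor\eta T/3\rfloor$. Suppose that $\|\widehat f-f\|^2\le\varepsilon\Lambda$ for a small constant $\varepsilon>0$. By Lemma 4.1(ii), each of the disjoint intervals $(\tau_j-R,\tau_j+R)$ contains a kink of $\widehat f$. This exhausts the budget, so there is no kink in $(T-R,T)$. Lemma 4.1(iii) gives $s(\widehat f-f)^2\le C\varepsilon<\Delta^2/4$, and there is no alarm.

An alarm therefore requires $\|\widehat f-f\|^2>\varepsilon\Lambda$. Since $G_u(\widehat f)\ge-C$, the first inequality in (4.1) then gives $\max_h\langle u,\bar h\rangle^2\ge c\Lambda$. This event has probability at most $2T^3\exp(-c\Lambda/2)$, which proves the bound on $p_T$. The bound on the power follows from (3.3) and $V_d\le d^3$. ∎

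*Proof of Proposition 3.4.* The three exponents sum to $E(m+2)-E(m-1)\ge1$, so $\alpha^*\ge1/3$. If $\kappa_0=0$ or all $a_j=0$, then $E(r)=\lfloor r/3\rfloor$ and $\alpha^*=1$.

The false alarm probability of the joint rule is at most that of each filter, which gives the upper bound with exponent $\alpha^*$. When $\delta^2V_d\ge2\alpha^*L+C_0\ell$ with $C_0$ large, Lemma 4.5 applies to all three filters at once. The rest of the proofs of Propositions 3.1 and 3.2 uses only these two facts and (3.3). ∎

## 5 Conclusions

We have shown that, in the Gaussian model of Section 2, the kink budget of the sparse HP filter sets an implicit significance level for outbreak surveillance. The level is governed by how the spare kinks can be grouped into triples and pairs, and it is not monotone in the budget. When the exponent is positive, the filter asymptotically attains the power bound at that level. Requiring agreement among three consecutive budgets, all above the true number of kinks, ensures a positive exponent.

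Several questions remain open. We have not determined the powers of $\log T$ in Proposition 3.1, and they may matter at the sample sizes of early epidemic data. Our results do not cover a cross-validated $\kappa$, or errors that are heavy-tailed, heteroskedastic or serially dependent. Since the implicit critical value is set by the largest past fluctuations, such errors may lead to different exponents.
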